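# An Abstract Account of Argumentation with Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Modgil and Prakken have argued that preferences between arguments cannot be modelled properly unless the structure of the arguments is made explicit. We define a semantics that sees only a preference relation and attacks, marked as preference dependent or independent. For every well defined ASPIC⁺ theory with finitely many ordinary premises and defeasible rules, and *every acyclic* preference relation, it retains Dung's fundamental lemma and grounded extension, and satisfies the closure and consistency postulates.

When each formula has one contradictory, the semantics also gives exactly the conclusions of ASPIC⁺ under the elitist weakest-link principle, for the complete, grounded, preferred and stable semantics. This holds for theories without defeasible rules under any priorities, and for theories with defeasible rules under a single finite ranking, with all arguments admitted. We then show that no abstract semantics reproduces the elitist last-link principle, or the grounded conclusions of the weakest-link principle with partially ordered defeasible rules.

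## 1 Introduction

Argumentation explains nonmonotonic inference as a contest between reasons. Dung [9] showed that the outcome can be computed from a graph of attacks, with no knowledge of what is inside the arguments. One theory therefore serves many logics.

Preferences have resisted this treatment. Preference-based frameworks add an ordering to the graph, and then delete [1], reverse [2] or otherwise modify [13] attacks by weaker arguments on stronger ones. When such frameworks are instantiated, their extensions can violate Caminada and Amgoud's rationality postulates [5]. They may contain contradictory conclusions, or an argument without its sub-arguments.

The ASPIC⁺ framework of Modgil and Prakken [17] responds by comparing an attacker with the particular sub-argument that it attacks, and by requiring the ordering to be 'reasonable'. Its authors draw a general moral: the remedy is to be found in explicit structure, and not in new definitions at the abstract level [17, Sections 6.2 and 7]. This leaves the field without a counterpart of Dung's theory for preferences. It also excludes natural orderings, such as those obtained by multiplying probabilities.

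This paper supplies such a counterpart and establishes limits on what any such theory can do. There are three contributions.

Firstly, Section 2 shows that the postulates have an abstract form, and Section 3 defines a semantics that respects it. The idea is that a stronger argument overcomes an attacker by exposing a weak point in it, and that this can be recognised in the attack graph. Section 4 shows that Dung's basic results and the postulates hold for every acyclic ordering on a well defined theory with finitely many fallible elements. Reasonableness is not needed.

Secondly, Section 5.1 shows that the semantics does the work that structure was thought to be needed for. Suppose that each formula has one contradictory. Then the semantics has the conclusions of ASPIC⁺ under the elitist weakest-link principle in two settings: theories without defeasible rules, with any priorities, and finitely ranked theories in which all arguments are admitted. For probabilistic strengths, where ASPIC⁺ can be inconsistent, it computes a consistent variant of ASPIC⁺. The postulates alone could be met by ignoring preferences, so the substance of the result is that one definition achieves both rationality and this agreement.

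Thirdly, Section 5.2 proves that structure is needed for the elitist last-link principle, and for grounded weakest-link reasoning with partially ordered rules. Section 6 discusses related work, and shows that the general consistency theorem of [17] fails as stated for theories closed under transposition. Our proofs, given in the Appendix, do not use that theorem.

## 2 Structure, Abstraction and Preferences

### 2.1 Background

Given a defeat relation, an argument is *acceptable* with respect to a set $E$ if $E$ defeats all its defeaters. A *complete* extension is a set without internal defeats that consists of exactly the arguments acceptable with respect to it. The *grounded* extension is the least complete extension, and the *preferred* extensions are the maximal ones. A complete extension is *stable* if it defeats every argument outside it [9].

We recall ASPIC⁺ from [17].

**Definition 1 [Theories].** A *theory* consists of:

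- a language $\mathcal L$ with a map $\varphi\mapsto\overline\varphi\subseteq\mathcal L$;
- strict rules $\varphi_1,\dots,\varphi_n\to\psi$;
- defeasible rules $\varphi_1,\dots,\varphi_n\Rightarrow\psi$, each such rule $r$ having a name $n(r)\in\mathcal L$;
- disjoint sets of *axioms* and *ordinary premises*.

If $\varphi\in\overline\psi$, then $\varphi$ is a *contradictory* of $\psi$ when also $\psi\in\overline\varphi$, and a *contrary* of $\psi$ otherwise. Every formula has a contradictory. The ordinary premises and defeasible rules are the *fallible elements*.

We write $S\vdash\varphi$ if $\varphi$ follows from $S$ by strict rules. A set of formulas is *consistent* if it has no members with $\varphi\in\overline\psi$. It is *c-consistent* if no two contradictories follow from it.

**Definition 2 [Arguments and links].** An *argument* $A$ is a finite tree of rule applications starting from axioms and ordinary premises. Its root formula is $\mathrm{Conc}(A)$, and its subtrees, including $A$, are its *sub-arguments*.

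A *link* is an argument that is an ordinary premise or has a defeasible top rule. The links of $A$ are those of its sub-arguments that are links. The set $M(A)$ of *maximal links* is $\{A\}$ if $A$ is a link, is empty if $A$ is an axiom, and is $\bigcup_j M(A_j)$ if $A=[A_1,\dots,A_n\to\psi]$.

**Definition 3 [Attacks and defeats].** Let $L$ be a link of $B$.

- $A$ *d-attacks* $B$ on $L$ if $\mathrm{Conc}(A)$ is a contradictory of $\mathrm{Conc}(L)$.
- $A$ *i-attacks* $B$ on $L$ if $\mathrm{Conc}(A)$ is a contrary of $\mathrm{Conc}(L)$, or $L$ has top rule $r$ and $\mathrm{Conc}(A)\in\overline{n(r)}$.

These are the preference dependent and preference independent attacks. Let $A\prec B$ mean that $B$ is strictly preferred to $A$. Then $A$ *defeats* $B$ if it i-attacks $B$, or d-attacks $B$ on a link $L$ with $A\not\prec L$.

A *SAF* consists of all the arguments of a theory, their attacks and a relation $\prec$. A *c-SAF* admits only the arguments whose premises are c-consistent.

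**Definition 4 [Well defined frameworks].** A SAF is *well defined* if the strict closure of the axioms is consistent, no axiom or consequent of a strict rule has a contrary, and one of the following holds.

- *Transposition.* Given a strict rule $\varphi_1,\dots,\varphi_n\to\psi$, an index $j$ and a contradictory $\chi$ of $\psi$, there is a strict rule that has $\chi$ in place of $\varphi_j$ and concludes a contradictory of $\varphi_j$.
- *Contraposition.* If $S\vdash\psi$, $\varphi\in S$ and $\chi$ is a contradictory of $\psi$, then a contradictory of $\varphi$ follows from $(S\setminus\{\varphi\})\cup\{\chi\}$.

A well defined c-SAF must also be *c-classical*: if $S$ is minimally c-inconsistent and $\varphi\in S$, then a contradictory of $\varphi$ follows from $S\setminus\{\varphi\}$.

This definition places no condition on $\prec$. We call a set $E$ of arguments *rational* if it is closed under sub-arguments, and $\mathrm{Conc}(E)$ is consistent and closed under strict rules. These conditions amount to the four postulates studied in [17].

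**Example 1.** Take the rules $\Rightarrow a$, $\Rightarrow b$ and $\Rightarrow c$, together with $a,b\to\neg c$ and its transpositions. There are arguments $A,B,C$ for $a,b,c$, and
$$N_a=[B,C\to\neg a],\qquad N_b=[A,C\to\neg b],\qquad N_c=[A,B\to\neg c].$$
The last three attack one another, and respectively attack $A$, $B$ and $C$. Let $C$ be preferred to every other argument, with no further preferences. Then $N_c$ defeats nothing, and ASPIC⁺ accepts $C$ in every complete extension.

### 2.2 The Postulates at the Abstract Level

**Definition 5 [Preference-based frameworks].** A *PAF* is a set $\mathcal A$ with three binary relations: d-attack, i-attack and $\prec$. It is *plain* if there are no i-attacks.

The *abstraction* of a (c-)SAF keeps these three relations and forgets everything else. Its *plain abstraction* treats every attack as a d-attack. An *abstract semantics* assigns sets of extensions to PAFs, and is invariant under isomorphism.

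An abstraction does not record conclusions, sub-arguments, or the links on which attacks are made.

A set attacks an argument if one of its members does, and an argument attacks a set if it attacks a member. A set is *conflict free* if it has no internal attack of either kind. We write $\mathrm{Live}(S)$ for the set of arguments that $S$ does not attack.

**Definition 6 [Closed sets].** An argument $B$ belongs to $\mathrm{cl}(S)$ if every d-attacker of $B$ d-attacks $S$, and every i-attacker of $B$ i-attacks $S$. The set $S$ is *closed* if $S=\mathrm{cl}(S)$.

Thus $\mathrm{cl}(S)$ contains the arguments that expose a proponent of $S$ to no new attack. The map $\mathrm{cl}$ is a closure operator, and every set $\mathrm{Live}(S)$ is closed.

**Proposition 2.** In the abstraction, or the plain abstraction, of a well defined (c-)SAF, every closed and conflict free set is rational.

There is a converse. Say that a semantics *ignores idle arguments* if, when one adds an argument that attacks nothing and is less preferred than all the others, every old extension is the restriction of a new one.

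**Proposition 3.** Consider an abstract semantics for finite plain PAFs with strict partial orders, and suppose that it ignores idle arguments. If its extensions are rational whenever the PAF is the plain abstraction of a well defined SAF, then all its extensions are closed and conflict free.

### 2.3 Why Pairwise Comparison Is Not Enough

The four standard treatments of preferences [1, 2, 13], compared in [3], are *pairwise*. They determine the defeats between two arguments from the attacks and preferences between those two alone, and change nothing if neither is preferred.

**Remark 4.** Suppose that a pairwise treatment always yields closed and conflict free complete extensions. Consider a plain PAF with just two arguments $X\prec Y$. If there are no attacks, the only closed set is $\{X,Y\}$. If the only attack is from $X$ to $Y$, the only closed and conflict free set is $\{X\}$. In both cases the treatment must leave the attacks unchanged.

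Every strictly ordered pair in Example 1 is of one of these two kinds. So the treatment ignores the preference for $C$ altogether, and accepts $\{A,B,N_c\}$ as a stable extension.

An abstract account must therefore look beyond the two parties to an attack.

## 3 The Abstract Framework

### 3.1 Outweighing

In Example 1, a proponent of $C$ can reply to $N_c$ as follows: 'your commitments and mine together yield $N_a$, which attacks you, and everything it attacks is weaker than $C$'. Definition 6 lets us express this reply without mentioning structure.

**Definition 7 [Outweighing].** Let $Z\subseteq\mathcal A$. Then $B$ *outweighs* $A$ *within* $Z$ if $A$ d-attacks $B$ and there is an argument $R$, called a *comeback*, such that:

1. $R\in\mathrm{cl}(\{A,B\})$;
2. $R$ d-attacks $A$;
3. $Y\prec B$ for every $Y\in Z$ that $R$ d-attacks.

If $A\in Z$, this implies $A\prec B$. Condition 3 asks for more: nothing in $Z$ that is vulnerable to the comeback may match $B$. Notice that outweighing within $Z$ implies outweighing within every subset of $Z$.

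### 3.2 Extensions

Preferences have two roles. They help a set to defend its members, and they prevent it from rejecting an argument that outweighs it.

**Definition 8 [Extensions of a PAF].** For $E\subseteq\mathcal A$, let $F(E)$ be the set of arguments $B$ such that:

1. no member of $\mathrm{Live}(E)$ i-attacks $B$;
2. each member of $\mathrm{Live}(E)$ that d-attacks $B$ is outweighed within $\mathrm{Live}(E)$ by some member of $E\cup\{B\}$.

The set $E$ *prevails* if every $B$ that it attacks has an attacker $X\in E$ such that $X$ i-attacks $B$, or $B$ does not outweigh $X$ within $E$. Then $E$ is:

- *admissible* if it is conflict free, prevails, and $E\subseteq F(E)$;
- *complete* if it is admissible and $E=F(E)$;
- *grounded* if it is the least complete set;
- *preferred* if it is a maximal complete set;
- *stable* if it is complete and $E=\mathrm{Live}(E)$.

If $\prec$ is empty, these are Dung's definitions. From now on, the extensions of a PAF are those of Definition 8. The *ASPIC⁺ extensions* of a (c-)SAF are Dung's extensions for its defeat relation.

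**Example 5 [Example 1 continued].** The argument $C$ outweighs $N_c$ within $\mathcal A$, with comeback $N_a$. Hence $C\in F(\emptyset)$, and $\{A,B,N_c\}$ does not prevail. The grounded extension is $\{C\}$, and the stable extensions are $\{A,C,N_b\}$ and $\{B,C,N_a\}$, as in ASPIC⁺.

## 4 Properties and Postulates

### 4.1 Properties of PAFs

**Definition 9 [Tame PAFs].** The *profile* of an argument is the pair of sets of arguments that it d-attacks and i-attacks. A PAF is *tame* if $\prec$ is acyclic and at least one of the following holds: $\prec$ has no infinite descending chain, or there are only finitely many profiles.

**Theorem 6 [Dung's theory with preferences].** In every PAF, $F$ is monotonic and complete extensions are closed. In a tame PAF:

1. If $E$ is admissible and $E\subseteq G\subseteq F(E)$, then $G$ is admissible.
2. Every admissible set is contained in a preferred extension.
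3. The grounded extension exists and is the least fixed point of $F$.
4. If $\prec$ is enlarged and the PAF remains tame, no argument leaves the grounded extension.

Part 1 is the fundamental lemma. For finite PAFs, all the conditions of Definitions 6–8 other than minimality and maximality can be checked directly in polynomial time. So for acyclic $\prec$ the grounded extension is computable in polynomial time.

### 4.2 Rationality Postulates

**Theorem 7 [Rationality without structure or reasonableness].** Let $P$ be the abstraction, or the plain abstraction, of a well defined (c-)SAF. Every complete extension of $P$ is rational. If the theory has finitely many fallible elements and $\prec$ is acyclic, then $P$ is tame, so that all of Theorem 6 applies.

There may be infinitely many strict rules and arguments, as with classical logic. The ordering need not be transitive, or related in any way to how arguments are built.

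The result also extends to preferences that are themselves conclusions of arguments.

**Corollary 8.** Fix attack relations with finitely many profiles. Suppose that each closed and conflict free set $S$ determines an acyclic relation $\prec_S$, and that $S\subseteq S'$ implies ${\prec_S}\subseteq{\prec_{S'}}$. Then there is a least set $E$ that is a complete extension under its own preferences $\prec_E$.

For example, let the strict rules of a well defined theory say that priority statements are transitive and asymmetric. By Proposition 2, a closed and conflict free set concludes a strict partial order. The weakest-link principle below lifts this order to a suitable $\prec_S$. No hierarchy among priority statements is required.

## 5 Instantiating Preference-Based Frameworks

### 5.1 Weakest Link and Numerical Strength

Call a framework *standard* if every formula $\varphi$ has exactly one contradictory, written $-\varphi$, and the framework is either a well defined SAF or a well defined c-SAF without defeasible rules. Contraries and undercutting attacks are allowed. Classical logic is covered by identifying $\neg\neg\varphi$ with $\varphi$.

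**Definition 10 [Monotone orderings and strengths].** A strict partial order $\prec$ on arguments is *monotone* if $A\prec B$ implies $A'\prec B'$ whenever $A$ is a sub-argument of $A'$ and $B'$ is a sub-argument of $B$. Its *link ordering* is given by
$$A\lhd B\quad\text{iff}\quad L\prec B\text{ for some }L\in M(A).$$

A *strength function* is a map $s$ from arguments to a linearly ordered set such that:

1. no argument is stronger than any of its sub-arguments;
2. replacing an occurrence of a link by a link with the same conclusion, and at least the same strength, does not lower the strength of an argument;
3. there is no infinite strictly increasing sequence of strengths.

It induces the monotone ordering in which $A\prec B$ iff $s(A)<s(B)$.

**Theorem 9 [Agreement].** Let $\Delta$ be a standard framework with a monotone ordering $\prec$. Let $P$ be its abstraction, and let $\Delta^\lhd$ be $\Delta$ with $\lhd$ in place of $\prec$.

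1. The stable extensions of $P$ are exactly the stable ASPIC⁺ extensions of $\Delta^\lhd$.
2. Suppose that there are no defeasible rules, or that $\prec$ is induced by a strength function. Then there is a bijection $E\mapsto E^*$ from the complete ASPIC⁺ extensions of $\Delta^\lhd$ to the complete extensions of $P$, with
$$E\subseteq E^*\quad\text{and}\quad \mathrm{Conc}(E)=\mathrm{Conc}(E^*).$$
It preserves and reflects inclusion, and so also matches the grounded and the preferred extensions.

Given a preorder on the fallible elements, the *elitist weakest-link ordering* has $A\prec B$ iff some fallible element of $A$ is strictly below every fallible element of $B$. When the fallible elements are all premises or all rules, this is the elitist ordering of [17, Definition 21]. When both kinds occur, we compare them on one scale, whereas [17] uses two.

This ordering is monotone. It equals its own link ordering, because each fallible element of $A$ occurs in a maximal link. If the preorder is total and has finitely many ranks, the least rank in an argument (taken as $\infty$ if there is none) is a strength function that induces it. Hence:

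**Corollary 10.** Under the elitist weakest-link ordering, a standard framework and its abstraction have the same stable extensions. They have the same sets of conclusions under the complete, grounded and preferred semantics if there are no defeasible rules, or if the preorder is total with finitely many ranks.

This includes the classical logic instantiation whose stable extensions correspond to Brewka's preferred subtheories [4], [17, Theorem 34].

**Example 11 [Probabilistic strength].** Give each of finitely many fallible elements a weight in $(0,1]$. Let $s(A)$ be the product of the weights of all their occurrences in $A$. This is a strength function, since only finitely many such products exceed any positive number.

In the theory of Example 1, give each defeasible rule weight $0.9$. Every attacker then has strength $0.81$. ASPIC⁺ with $\prec$ has no defeats, and accepts an inconsistent set. By Theorem 9 the abstraction instead has three stable extensions, one for each pair of rules. If the weight of $\Rightarrow c$ is raised to $0.95$, the outcome is that of Example 5.

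The semantics thus recovers a comparison between maximal links, although it is never told what the links are.

### 5.2 Where Structure Is Needed

An abstract semantics *reproduces* an ASPIC⁺ semantics on a class of SAFs if, applied to their abstractions, it always yields the same sets of conclusions.

**Theorem 12 [Limits of abstraction].** The following hold already for standard SAFs with finitely many arguments and no i-attacks.

1. Under the elitist last-link ordering with totally preordered rules, no abstract semantics reproduces the complete, the grounded, the preferred or the stable semantics.
2. Under the elitist weakest-link ordering with partially ordered rules, no abstract semantics reproduces the grounded semantics.

For the arguments used in the proof, the elitist last-link ordering [17, Definition 20] is the weakest-link comparison applied only to the top rules of the maximal links. Part 2 shows that the extra hypothesis in Theorem 9(2) cannot simply be dropped, whatever abstract semantics one chooses.

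## 6 A Discussion of Some Related Work

### 6.1 Comparison with Structured Accounts

Comebacks are an abstract version of the strict continuations in [17, Proposition 8], which turn a failed attack against the attacker. Those continuations are claimed to omit the link that they attack. Under transposition this can be impossible, and reasonableness then fails to ensure consistency.

**Example 13.** Take ordinary premises $p,u,v,t$, and close the rules
$$p,u\to q,\qquad p,v\to r,\qquad q,r\to\neg t$$
under transposition. Every argument that uses a rule has $p$ and at least one other premise. Order the arguments in three levels: those that use a rule at the bottom, $p$ in the middle, and $u,v,t$ at the top.

This ordering is reasonable in the sense of [17, Definition 18]. The first condition there holds because every argument is fallible and its level depends only on its premises. The second forbids distinct arguments $C_1,\dots,C_n$ each of which is preferred to a strict continuation of the others. Such $C_j$ would all have to be premises. If one of them is $p$, the continuation of the others lacks $p$, and so lies at the top level. If none is $p$, all the continuations lie at the top level. Both cases are impossible.

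Yet every attack is made by a bottom-level argument on a premise, so there are no defeats. The only complete extension of the defeat graph concludes both $t$ and $\neg t$, contrary to [17, Corollary 17]. With conflict freeness defined by attacks, the fundamental lemma [17, Proposition 11] fails instead.

The example does not concern the weakest-link or last-link orderings of [17]. Theorem 7 applies to it, as it does to any acyclic ordering of this theory.

Dung and Thang [11] give general conditions for closure and consistency in frameworks associated with a logic, and Dung [10] axiomatises attack relations for prioritised rules. Proposition 2 uses the same kind of reasoning. Evaluating deductive steps by their weakest input is due to Pollock [18].

ABA⁺ [7] reverses attacks between sets of assumptions, and Heyninck, Pardo and Straßer [12] compare this with direct defeat. Both approaches inspect the assumptions of a derivation. The more recent systems of [6, 8] also use structure, and address the further postulate of non-interference, about which we make no claim.

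The effect of adding preferences to ASPIC⁺ is studied in [16]. Corollary 8 follows the iterative treatment of defeasible priorities by Prakken and Sartor [19]; see [15] for a structured account based on attacks on attacks.

### 6.2 Comparison with Abstract Accounts

The closest work is that of Amgoud and Vesic [2], who reverse weak attacks and recover preferred subtheories under the stable semantics. Theorem 9 covers defeasible rules, undercutting, numerical strengths and all four semantics. Reversal can also reject an unattacked argument, so its extensions need not be closed. The cautious treatment of Kaci, van der Torre and Villata [13], which only resolves mutual attacks, loses the preference in Example 1. Remark 4 shows that every pairwise treatment faces this choice.

Liao [14] adds a sub-argument relation to Dung's frameworks and shows that it cannot be recovered from attacks. Our results are compatible with this, since we recover the conclusions without recovering the structure. Comparing arguments by inclusion of their attackers is a familiar device, recently used in [20] for a different purpose.

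## 7 Conclusions

For well defined theories with finitely many fallible elements, any acyclic preference relation can be added to Dung's theory while keeping its basic results and the closure and consistency postulates. No access to structure is needed. In the cases covered by Corollary 10, the same semantics has exactly the conclusions of ASPIC⁺. The claim that structure is indispensable is nevertheless correct for the two cases in Theorem 12.

Agreement uses the distinction between preference dependent and independent attacks. As [17] observes, this distinction is lost in an unmarked graph: two arguments that undercut each other look the same as two that rebut each other. The rationality theorem does not need it.

We have not settled whether agreement is possible for the democratic orderings, for separate scales on premises and rules, for c-SAFs with defeasible rules, or for languages with several contradictories of a formula. Theorem 7 covers all these cases, but Theorem 9 does not. It would also be useful to develop an argument game in which a comeback is a move.

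## 8 Appendix

### 8.1 Proofs for Section 2

Each attack, and its kind, is determined by the attacker's conclusion and a single fallible element of the target. So in either abstraction:

> **(F)** An argument whose fallible elements all occur in members of $S$ belongs to $\mathrm{cl}(S)$.

**Lemma 14.** Assume transposition or contraposition. Let a tree of strict rules derive $\psi$ from $S$, with $\varphi\in S$ as a leaf, and let $\chi$ be a contradictory of $\psi$. Then a contradictory of $\varphi$ follows from $S\cup\{\chi\}$.

*Proof.* Under contraposition this is immediate. Under transposition, use induction on the tree. If it is a single leaf, take $\chi$. Otherwise let its top rule be $\psi_1,\dots,\psi_n\to\psi$, with the given leaf in the subtree for $\psi_j$. Each $\psi_k$ follows from $S$. A transposed rule therefore derives a contradictory of $\psi_j$ from $S\cup\{\chi\}$. Apply the induction hypothesis to that subtree. ∎

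The derivation obtained may use $\varphi$ itself.

**Proof of Proposition 2.** Let $E$ be closed and conflict free. By (F), it contains the axioms and is closed under sub-arguments.

In a c-SAF, the premises of $E$ are jointly c-consistent. Otherwise take a finite minimally c-inconsistent set $N$ of them. As the axioms have a consistent closure, $N$ contains an ordinary premise $\varphi$. By c-classicality, the c-consistent set $N\setminus\{\varphi\}$ yields an argument that attacks $\varphi$. This argument is in $E$ by (F), a contradiction.

So in both kinds of framework, applying a strict rule to members of $E$ gives an argument of the framework, which lies in $E$ by (F). Hence $\mathrm{Conc}(E)$ is closed under strict rules.

Suppose that $A,B\in E$ and $\mathrm{Conc}(A)\in\overline{\mathrm{Conc}(B)}$. If $B$ is a link, then $A$ attacks it. Otherwise $\mathrm{Conc}(B)$ has no contrary, so the two conclusions are contradictories. They cannot both follow from the axioms. By symmetry, assume that there is an $L\in M(B)$. By Lemma 14, a contradictory of $\mathrm{Conc}(L)$ follows from the axioms, $\mathrm{Conc}(M(B))$ and $\mathrm{Conc}(A)$. It is therefore concluded by a member of $E$, which attacks $L\in E$. ∎

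**Proof of Proposition 3.** Let $E$ be an extension of $P$. In the theories below, each atom has a fresh negation as a contradictory, and the ordering is copied from the PAF being realised. All three theories are well defined.

First take an ordinary premise $x_A$ for each argument $A$ of $P$, and no rules. Put $x_A\in\overline{x_B}$ iff $A$ attacks $B$. The plain abstraction is $P$, so consistency implies that $E$ is conflict free.

Now let $B\in\mathrm{cl}(E)$. Form $P'$ by adding an idle argument $Q$ whose attackers are exactly those of $E$. Let $E'$ be an extension of $P'$ that restricts to $E$. Take a rule $\Rightarrow x_A$ with a fresh name $n_A$ for each argument $A$ of $P$, and make $x_A$ a contrary of $n_C$ iff $A$ attacks $C$. Extend this theory in two ways.

1. Add a strict rule from $\{x_A:A\in E\}$ to a fresh atom $q$, together with its transpositions. The latter never apply, since $\neg q$ is not derivable.
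2. Add $x_B\Rightarrow q$, and make $x_A$ a contrary of its fresh name iff $A$ attacks $E$.

Each theory has one further argument, whose attackers are exactly those of $E$. In the second case this uses $B\in\mathrm{cl}(E)$. So both have plain abstraction $P'$. Strict closure in the first gives $Q\in E'$. Sub-argument closure in the second then gives $B\in E'$, and so $B\in E$. ∎

### 8.2 Proofs for Section 4

For $Z\subseteq\mathcal A$, define $F_Z(E)$ as in Definition 8, with $Z$ in place of $\mathrm{Live}(E)$. Thus $F(E)=F_{\mathrm{Live}(E)}(E)$. The set $F_Z(E)$ can only grow when $E$ grows, $Z$ shrinks or $\prec$ grows. In particular, $F$ is monotonic.

**Lemma 15.**

1. Every fixed point of $F_Z$ is closed.
2. If $E$ is conflict free and prevails, then $F(E)\subseteq\mathrm{Live}(E)$.
3. $E$ is stable iff $E=\mathrm{Live}(E)$ and $E$ prevails.

*Proof.* 1) Let $G=F_Z(G)$ and $B\in\mathrm{cl}(G)$. A member of $Z$ that attacks $B$ attacks $G$ in the same way. So it does not i-attack $B$, and it is outweighed within $Z$ by a member of $G$. Hence $B\in F_Z(G)$.

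2) Suppose that $E$ attacks some $B\in F(E)$. Let $X\in E$ be an attacker of $B$ as in the definition of prevailing. Since $X\in E\subseteq\mathrm{Live}(E)$, it does not i-attack $B$, and some $Y\in E\cup\{B\}$ outweighs it within $\mathrm{Live}(E)$. As $X$ attacks $Y$ and $E$ is conflict free, $Y=B$. So $B$ outweighs $X$ within $E$, contrary to the choice of $X$.

3) If $E=\mathrm{Live}(E)$, then $E$ is conflict free and has no attacker in $\mathrm{Live}(E)$, so $E\subseteq F(E)$. If it also prevails, part 2 gives equality. The converse holds by definition. ∎

**Proof of Theorem 6.** Monotonicity was noted above, and complete extensions are closed by Lemma 15(1).

1) Put $Z=\mathrm{Live}(E)$. Then $G\subseteq Z$ by Lemma 15(2). Since $E\subseteq G\subseteq F(E)$:

> (∗) No member of $Z$ i-attacks $G$, and each member of $Z$ that d-attacks $G$ is outweighed within $Z$ by a member of $G$.

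We claim that *no $Y\in Z$ outweighs a member of $G$ within $G$*.

Suppose that $Y$ does, with comeback $R_0$. Put $B_0=Y$ and $H=\mathrm{cl}(G\cup\{Y\})$. Since $Z$ is closed, $H\subseteq Z$. We construct arguments $R_k$ and $B_k$ such that:

- $R_k\in H$, and $R_k$ d-attacks $G$;
- every member of $G$ that $R_k$ d-attacks is $\prec B_k$;
- $B_{k+1}\in G$, and $R_k$ d-attacks $B_{k+1}$.

The first two conditions hold for $k=0$. Given $R_k$, use (∗) to choose $B_{k+1}\in G$ that outweighs it within $Z$, with comeback $R_{k+1}$. Then $R_k$ d-attacks $B_{k+1}$, so $B_{k+1}\prec B_k$. Also
$$R_{k+1}\in\mathrm{cl}(\{R_k,B_{k+1}\})\subseteq H,$$
and every member of $Z$ that $R_{k+1}$ d-attacks is $\prec B_{k+1}$.

Since $R_{k+1}$ d-attacks $R_k\in H$, it d-attacks $G$ or $Y$. The latter would give the cycle $Y\prec B_{k+1}\prec\dots\prec B_0=Y$. So it d-attacks $G$, and the construction continues.

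The $B_k$ form an infinite descending chain. By tameness there must then be finitely many profiles, so $R_j$ and $R_k$ have the same profile for some $j<k$. Hence $R_k$ d-attacks $B_{j+1}$, which gives $B_{j+1}\prec B_k$. Since $k\ge j+1$, this closes a cycle. The claim is proved.

If a member of $G$ attacked $G$, then by (∗) it would be outweighed within $G$ by a member of $G$, contrary to the claim. So $G$ is conflict free.

Next let $G$ attack $B$. If $E$ attacks $B$, the attacker that witnesses that $E$ prevails also serves for $G$, since $E\subseteq G$. Otherwise $B\in Z$, and by the claim any attacker in $G$ serves. So $G$ prevails. Finally, $G\subseteq F(E)\subseteq F(G)$.

2) The empty set is admissible. So is the union of a chain of admissible sets, because $F$ is monotonic and a witness for prevailing remains one in a larger set. By Zorn's lemma, each admissible set lies in a maximal one. This is complete by part 1, and hence preferred.

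3) By part 1 and the observation on chains, every stage of the transfinite iteration of $F$ from $\emptyset$ is admissible. So the least fixed point of $F$ is complete, and it is contained in every complete extension.

4) Enlarging $\prec$ enlarges $F$ pointwise, and so enlarges its least fixed point. ∎

**Proof of Theorem 7.** Complete extensions are closed and conflict free, so Proposition 2 applies. The profile of an argument is determined by which fallible elements its conclusion attacks in each of the two ways. Finitely many fallible elements therefore give finitely many profiles. ∎

**Proof of Corollary 8.** A closed set is determined by its d-attackers and its i-attackers, and each of these sets is a union of profile classes. So there are finitely many closed sets.

Let $G_0=\mathrm{cl}(\emptyset)$, the set of unattacked arguments. Let $G_{k+1}$ be the grounded extension under $\prec_{G_k}$. By Theorem 6 and induction, the $G_k$ are closed, conflict free and increasing. They stabilise at a set $G$ that is grounded under $\prec_G$.

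If $E$ is complete under $\prec_E$, then $G_0\subseteq E$. Moreover $G_k\subseteq E$ implies $G_{k+1}\subseteq E$, by Theorem 6(3) and (4). Hence $G\subseteq E$. ∎

### 8.3 Proofs for Section 5.1

Throughout this section the framework is standard and $\prec$ is monotone. 'Defeat' refers to $\Delta^\lhd$, while outweighing refers to $\prec$.

Call a set *saturated* if it is closed under sub-arguments and contains every argument whose maximal links it contains. Closed sets are saturated, by (F).

Let $U(Z)$ be the set of arguments that no member of $Z$ defeats. An argument defeats $B$ iff it defeats a member of $M(B)$, and defeating a sub-argument of $B$ suffices to defeat $B$. So $U(Z)$ is saturated, and in particular so are the complete ASPIC⁺ extensions.

We will replace links by links with the same conclusion. In a SAF this always yields an argument. Without defeasible rules it changes nothing, since a link is then determined by its conclusion.

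**Lemma 16.** Let $B$ be a link with conclusion $\varphi$, and let $A$ conclude $-\varphi$. There is an argument $A'$ for $-\varphi$, with $M(A')\subseteq M(A)$, such that for each $L\in M(A')$ there is an argument $R_L$ for $-\mathrm{Conc}(L)$ with
$$M(R_L)\subseteq M(A')\cup\{B\}.$$

*Proof.* In a SAF, take $A'=A$. Apply Lemma 14 to its strict derivation from the axioms and $\mathrm{Conc}(M(A))$, with $\chi=\varphi$.

In a c-SAF without defeasible rules, $B$ is the premise $\varphi$. Take a minimally c-inconsistent subset $N$ of the premises of $A$ together with $\varphi$. It contains $\varphi$, because the premises of $A$ are c-consistent. For each $\psi\in N$, c-classicality gives an argument for $-\psi$ from $N\setminus\{\psi\}$. By minimality, this argument is c-consistent and uses all of $N\setminus\{\psi\}$. These arguments provide $A'$ and the $R_L$. ∎

The next lemma connects the abstract comparison with the structured one.

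**Lemma 17.** Let $Z$ be saturated.

1. If $A\in Z$ and $B$ outweighs $A$ within $Z$, then $A\lhd B'$ for every sub-argument $B'$ of $B$.
2. Let $B$ be a link with conclusion $\varphi$. If $A\lhd B$ for every $A\in Z$ that concludes $-\varphi$, then $B$ outweighs each such $A$ within $Z$.

*Proof.* 1) The comeback d-attacks $A$ on some link $L$. Since $L\in Z$, we have $L\prec B$. Now $L$ is a sub-argument of some $L'\in M(A)$, and monotonicity gives $L'\prec B'$.

2) Given $A$, take $A'$ from Lemma 16. Suppose that for each $L\in M(A')$ there were a link in $Z$ with the same conclusion that is not $\prec B$. Substituting these links into $A'$ would give a member of $Z$ that concludes $-\varphi$ and is not $\lhd B$, contrary to the hypothesis.

So there is an $L\in M(A')$ such that every link in $Z$ with conclusion $\mathrm{Conc}(L)$ is $\prec B$. The argument $R_L$ d-attacks $A$, and lies in $\mathrm{cl}(\{A,B\})$ by (F). If it d-attacks $Y\in Z$, then by uniqueness of contradictories $Y$ has a link with conclusion $\mathrm{Conc}(L)$. That link is in $Z$, so it is $\prec B$. By monotonicity $Y\prec B$. Thus $R_L$ is a comeback. ∎

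**Lemma 18.** A saturated set $G$ prevails iff it defeats every argument that it attacks.

*Proof.* If $X\in G$ defeats $B$, then either $X$ i-attacks $B$, or $X\lhd L$ fails for some link $L$ of $B$. In the second case, Lemma 17(1) shows that $B$ does not outweigh $X$ within $G$. This proves the right to left direction.

Conversely, let $G$ prevail and attack $B$. Choose a minimal sub-argument $L$ of $B$ that $G$ attacks. It is a link, and $G$ attacks it only on $L$ itself. Let $X\in G$ be the witness for $L$ in the definition of prevailing. If $X$ i-attacks $L$, it defeats $B$. Otherwise $X$ concludes $-\mathrm{Conc}(L)$ and is not outweighed by $L$ within $G$. By Lemma 17(2), some member of $G$ with this conclusion is not $\lhd L$, and so defeats $B$. ∎

**Lemma 19.** A complete ASPIC⁺ extension $E$ of $\Delta^\lhd$ defeats every argument that it attacks. Hence it is conflict free, and $E=U(\mathrm{Live}(E))$.

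*Proof.* It suffices to consider an $X\in E$ that d-attacks a link $B$ on $B$. Take $X'$ from Lemma 16. It is in $E$ by saturation. If $X'\lhd B$ fails, then $X'$ defeats $B$.

Otherwise, among the members of the finite set $M(X')$ that are $\prec B$, choose a minimal one $L$. Since $\prec$ is a strict partial order, no member of $M(X')\cup\{B\}$ is $\prec L$. So $R_L$ defeats $L\in E$. Hence $E$ defeats $R_L$, and therefore defeats a member of $M(R_L)\subseteq E\cup\{B\}$. This member must be $B$. ∎

**Proof of Theorem 9(1).** By Lemma 19, $E$ is a stable ASPIC⁺ extension iff $E=\mathrm{Live}(E)$ and $E$ defeats everything it attacks. A set with $E=\mathrm{Live}(E)$ is closed, and hence saturated. Now apply Lemmas 18 and 15(3). ∎

**Lemma 20.** Assume the hypothesis of Theorem 9(2), and let $Z=\mathrm{Live}(S)$ for some $S$. Then $F_Z$ has exactly one fixed point $G_Z$, and $U(Z)\subseteq G_Z$. Each $X\in G_Z$ has a *counterpart* $X^\circ\in U(Z)$ that has the same conclusion, defeats everything that $X$ defeats, and is a link if $X$ is.

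*Proof.* The monotonic map $F_Z$ has a fixed point. Let $G$ be any such point. Both $G$ and $Z$ are closed, and hence saturated. Lemma 17(2) gives:

> (†) If $A\in Z$ d-attacks a member of $U(Z)$ on a link $L$, then $L$ outweighs $A$ within $Z$.

*Inclusion.* Let $B\in U(Z)$, and assume inductively that its proper sub-arguments are in $G$. No member of $Z$ i-attacks $B$. By (†), each d-attacker in $Z$ is outweighed within $Z$ by a member of $G\cup\{B\}$. So $B\in F_Z(G)=G$.

*Counterparts of links.* Let $B\in G$ be a link with conclusion $\varphi$. No member of $Z$ i-attacks it. Any $A\in Z$ that concludes $-\varphi$ is outweighed within $Z$ by a member of $G$. That member is d-attacked by $A$, and so has a link with conclusion $\varphi$. By Lemma 17(1):

> (‡) For each $A\in Z$ that concludes $-\varphi$, there is a link $Y\in G$ with conclusion $\varphi$ and $A\lhd Y$.

If there are no defeasible rules, then $Y=B$. Hence $B\in U(Z)$, and we take $B^\circ=B$.

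Given a strength function, we find a link $B^\circ\in U(Z)$ for $\varphi$ with $s(B^\circ)\ge s(B)$. Assume that this has been done for all stronger links in $G$, and for all links in $G$ of equal strength and smaller size. This induction is well founded by condition 3 of Definition 10.

Replace each maximal link $L$ of each immediate sub-argument of $B$ by $L^\circ$, which is available by condition 1. Call the result $B_1$; if $B$ is a premise, then $B_1=B$. By condition 2, $s(B_1)\ge s(B)$. If $B_1\in U(Z)$, take $B^\circ=B_1$.

Otherwise some $A\in Z$ defeats $B_1$. All proper links of $B_1$ are in $U(Z)$, so the attack is on $B_1$ itself. It is not an i-attack, since it would then also be one on $B$. So $A$ concludes $-\varphi$, and all its maximal links have strength at least $s(B_1)$. The link $Y$ in (‡) therefore satisfies $s(Y)>s(B_1)\ge s(B)$. Take $B^\circ=Y^\circ$.

*Counterparts in general.* For $X\in G$, replace each maximal link $L$ by $L^\circ$. The result $X^\circ$ is in $U(Z)$ and has the same conclusion as $X$. For every $C$, $X^\circ\lhd C$ implies $X\lhd C$. So $X^\circ$ defeats everything that $X$ defeats.

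*Uniqueness.* Let $G'$ be another fixed point, and let $B\in G$. No member of $Z$ i-attacks $B$. If $A\in Z$ d-attacks $B$ on $L$, then it d-attacks $L^\circ$ on $L^\circ$. By (†), it is outweighed within $Z$ by $L^\circ\in U(Z)\subseteq G'$. Hence $B\in F_Z(G')=G'$. By symmetry $G=G'$. ∎

**Proof of Theorem 9(2).** Let $E$ be a complete ASPIC⁺ extension. Put $Z=\mathrm{Live}(E)$ and $E^*=G_Z$. By Lemmas 19 and 20, $E=U(Z)\subseteq E^*$, and the two sets have the same conclusions. So $\mathrm{Live}(E^*)=Z$, and hence $F(E^*)=E^*$. By Lemma 19, $E^*$ defeats everything it attacks, so it prevails by Lemma 18.

Suppose that $X\in E^*$ attacks a member of $E^*$ on a link $L$. Then $L\in E^*$, and $X^\circ\in E\subseteq Z$ makes the same attack. Since $L\in F_Z(E^*)$, this is a d-attack. Hence $X^\circ$ attacks $L^\circ\in E$, contrary to Lemma 19. So $E^*$ is conflict free, and is a complete extension of $P$.

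Conversely, let $G$ be a complete extension of $P$. Put $Z=\mathrm{Live}(G)$ and $E=U(Z)$. By Lemma 20, $G=G_Z$ and $E\subseteq G$, so $E$ is conflict free. By Lemma 18, $G$ defeats every argument outside $Z$. Passing to counterparts, so does $E$. Since $E$ attacks nothing in $Z$, it defeats exactly the arguments outside $Z$.

The arguments acceptable with respect to $E$ are therefore those in $U(Z)=E$. So $E$ is a complete ASPIC⁺ extension, with $\mathrm{Live}(E)=Z$ and $E^*=G$.

Finally, let $E_1,E_2$ be complete ASPIC⁺ extensions, and put $Z_j=\mathrm{Live}(E_j)=\mathrm{Live}(E_j^*)$. Either of $E_1\subseteq E_2$ and $E_1^*\subseteq E_2^*$ implies $Z_2\subseteq Z_1$. This in turn implies both, since $U(Z)$ and the least fixed point of $F_Z$ grow as $Z$ shrinks. So the map preserves and reflects inclusion, and in particular is injective. ∎

### 8.4 Proofs for Section 5.2

**Proof of Theorem 12.** In each part we give two SAFs with isomorphic abstractions and different outcomes.

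1) Add the rule $c\Rightarrow d$ to the theory of Example 1. This gives one more argument, $D=[C\Rightarrow d]$. Both $C$ and $D$ attack nothing and are attacked only by $N_c$.

In the first SAF, give $\Rightarrow c$ rank 2 and the other defeasible rules rank 1. The last-link preferences are exactly $X\prec C$ for $X\ne C$. In the second, give $c\Rightarrow d$ rank 2 and the others rank 1. The preferences are exactly $X\prec D$ for $X\ne D$. Exchanging $C$ and $D$ is therefore an isomorphism of the abstractions.

In the first SAF, $N_c$ defeats nothing. The complete extensions are $\{C,D\}$ and two stable extensions. In the second, every attack succeeds. The complete extensions are $\emptyset$ and three stable extensions.

So the grounded extensions differ in size, and the numbers of complete, preferred and stable extensions differ. Distinct arguments have distinct conclusions, so the same holds for the sets of conclusions.

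2) Take axioms $k_1,k_2$ and the defeasible rules
$$\alpha:\ \Rightarrow a,\qquad \Rightarrow b,\qquad \Rightarrow f,\qquad g:\ \Rightarrow h,\qquad g':\ h\Rightarrow e,$$
$$y_1:\ k_1\Rightarrow c,\qquad y_2:\ k_2\Rightarrow c,\qquad r:\ c\Rightarrow d.$$
The strict rules are $a,b\to\neg c$ and $e,f\to\neg d$, with their transpositions. Write $C_j=[k_j\Rightarrow c]$ and $D_j=[C_j\Rightarrow d]$. For $j=1,2$, the $j$th SAF has exactly the priorities
$$\alpha<y_1,\qquad g<y_1,\qquad g<y_2,\qquad g'<r,\qquad g'<y_j.$$

Every argument that uses $g'$ also uses $g$. So, apart from the preference for the axioms over all other arguments, the preferences of the $j$th SAF are these:

- $X\prec C_1$ iff $X$ uses $\alpha$ or $g$;
- $X\prec C_2$ iff $X$ uses $g$;
- $X\prec D_j$ iff $X$ uses $g'$.

Exchange $D_1$ and $D_2$ wherever they occur as sub-arguments. This map fixes the arguments $C_1$ and $C_2$. It preserves conclusions, the conclusions of links, and the use of $\alpha$, $g$ and $g'$. It is therefore an isomorphism between the two abstractions that preserves conclusions.

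In both SAFs the links for $a,b,e,f$ are defeated, and hence so is every argument with a strict top rule. The only argument for $\neg c$ defeats $C_2$ and $D_2$, but not $C_1$. The only argument for $\neg d$ defeats $D_1$ in the second SAF, but not in the first.

The undefeated arguments are thus the axioms, $[\Rightarrow h]$ and $C_1$, together with $D_1$ in the first SAF only. These attack nothing, and so form the grounded extensions. Hence $d$ is a grounded conclusion of the first SAF and not of the second. ∎
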